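# Private Noisy Copies for Convex M-Estimation without Sensitivity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A site in a federated study can convey an estimate and its uncertainty by releasing noisy copies whose covariance follows the inverse Fisher information. The obstacle is choosing the noise level privately. We give a mechanism that is $(\epsilon,\delta)$-differentially private for arbitrary finite convex losses, with no bounds on losses, gradients or covariates. It releases $K$ draws from a tempered posterior, selects the temperature itself, and makes polynomially many calls to a log-concave sampler. On every dataset, with high probability, it lowers the noise until it reaches a preset floor or some record actually present becomes influential. For least squares, our influence condition is necessary for exact release, up to logarithmic factors.

We apply the mechanism to Lipschitz single-index losses, such as quantile and logistic regression, with sub-Gaussian covariates and locally quadratic risk. With $n\ge\widetilde O(p\sqrt K/\epsilon)$ records in dimension $p$, it runs in polynomial time and each copy has squared Mahalanobis error $\widetilde O(p/n+Kp^2/(n\epsilon)^2)$. A public bound on the scale and conditioning of the problem enters this guarantee only doubly logarithmically. For logistic regression with bounded signal, the covariance of the copies is close to a released multiple of the inverse Fisher information.

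## 1 INTRODUCTION

In federated statistical learning, several sites estimate a common parameter without pooling their records. Sites usually measure different directions of the parameter with different precision, so a useful message must describe uncertainty as well as location. Differential privacy (DP) requires that the message reveal little about any single record.

Heo et al. (2026) proposed that each site release $K$ copies
$$\widetilde\theta_1,\dots,\widetilde\theta_K\sim\mathcal N(\widehat\theta,\psi F^{-1}),\tag{1}$$
where $\widehat\theta$ is its maximum likelihood estimate (MLE) and $F$ its empirical Fisher information. They want $\psi$ to reflect the sensitivity of the dataset at hand, and calibrate it by extending smooth sensitivity (Nissim et al., 2007). The resulting quantity is a maximum over all chains of neighboring datasets, and no general algorithm for it is given. It can also be infinite: in least squares with unrestricted responses, one added record can move $\widehat\theta$ arbitrarily far.

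This leaves a basic question. For a general convex model, can such copies be released privately and efficiently, at a noise level governed by the records that the site actually holds? We answer it using draws from a tempered posterior. These have the form (1) for least squares with a flat prior, and remain meaningful when the loss has no Hessian.

**Our first contribution** is a mechanism that is private for every collection of finite convex losses (Theorem 1). Its noise level adapts to the influence of the observed records along the path from prior to posterior. The main idea is to filter records while moving along this path. An outlier is then detected before it can pull the posterior to a region where ordinary records look like outliers. A dilation inequality for log-concave measures shows that down-weighting a record cannot expose posterior mass that the samples missed.

**Our second contribution** is a converse for least squares (Proposition 1). At each temperature, the influence condition is necessary, up to logarithmic factors, for releasing exact copies on a dataset and its deletion neighbors.

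**Our third contribution** is polynomial-time private regression with unknown, ill-conditioned covariance from a nearly linear number of records (Theorems 2 and 3). It covers convex Lipschitz single-index losses with sub-Gaussian covariates and locally quadratic risk. To our knowledge, such guarantees were previously available for means and least squares, but not for logistic or quantile regression.

### 1.1 Related Works

Posterior sampling is an instance of the exponential mechanism (McSherry and Talwar, 2007). Its privacy analyses assume bounded log-likelihoods (Wang et al., 2015), or Lipschitz conditions together with restrictions on the prior (Minami et al., 2016; Dimitrakakis et al., 2017; Gopi et al., 2022). Chen et al. (2026) use the exponential mechanism for inference on M-estimators. Chang et al. (2022) use posterior draws to convey uncertainty in distributed linear regression.

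Propose-test-release (Dwork and Lei, 2009) permits data-dependent calibration. Its versions for generalized linear models (Redberg et al., 2023; Asi et al., 2025) use covariate bounds and the smallest eigenvalue of a Hessian. Whitening the covariates privately beforehand costs order $p^{3/2}$ records (Kamath et al., 2022). Black-box methods that inspect all nearby subsets (Linder et al., 2025) need superpolynomially many evaluations.

The closest work avoids both whitening and the condition number in particular models. Brown et al. (2021) and Liu et al. (2022) do so in exponential time. Polynomial-time methods exist for means (Brown et al., 2023; Kuditipudi et al., 2023) and least squares (Brown et al., 2024; Anderson et al., 2025). Related mechanisms release Gaussian samples (Alabi et al., 2023; Iverson et al., 2025; Zare Moayedi et al., 2026). These methods rely on quadratic structure. We borrow the form of our score from Brown et al. (2023), and soft outlier weights from that work and Tsfadia et al. (2022). Annealing is standard in log-concave sampling (Lovász and Vempala, 2006).

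## 2 METHOD

### 2.1 Tempered Copies and Their Influence

A dataset is a list $D=(f_1,\dots,f_n)$ of convex functions $\mathbb R^p\to\mathbb R$, one loss per record. Two datasets are neighbors if they differ in one entry. The zero loss is allowed, so this includes additions and deletions under a public size bound $n$. We assume $n\ge10$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$.

Fix a public prior $\pi_0$ with a log-concave density and finite exponential moments of all orders, such as a Gaussian. For $v\in[0,\infty)^n$, define the log-concave probability measure
$$\pi_v(d\theta)\propto\exp\Big(-\sum_i v_if_i(\theta)\Big)\pi_0(d\theta).$$
The tempered posterior is $\pi_{\beta\mathbf 1}$, and $1/\beta$ plays the role of $\psi$ in (1).

Fix public numbers $0<\beta_{\min}\le\beta_{\max}$ and the schedule
$$b_0=0,\qquad\beta_t=\max\{b_t,\beta_{\min}\},\qquad b_{t+1}=\min\{b_t+\beta_t/n,\ \beta_{\max}\}.$$
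Let $N$ be the first index with $b_N=\beta_{\max}$. Then $n\le N\le n+1+2n\log(\beta_{\max}/\beta_{\min})$. Set
$$\delta_0=\frac\delta{12},\qquad L=\log\frac{(N+1)nK}{\epsilon\delta_0},\qquad k=\Big\lceil\frac{64L}\epsilon\Big\rceil+4,$$
$$s=\min\Big\{\frac1{100k},\frac\epsilon{50\sqrt{KL}}\Big\},\qquad\tau=\frac1{1500L},\qquad J=\Big\lceil\frac{4L}{(s\tau)^2}\Big\rceil .$$

**Definition 1** (Influence). For a convex loss $f$, a point $c$ and $\beta>0$, define the seminorm
$$\|u\|_{f,c,\beta}=\inf\big\{\lambda>0:\ \beta[f(c\pm u/\lambda)-f(c)]\le s\text{ for both signs}\big\}.$$
For independent $\theta,\theta'\sim\pi$, put
$$\iota(f;\pi,\beta)=\mathbb E\min\{1,\|\theta-\theta'\|_{f,\theta',\beta}\},\qquad z(f;\pi,\beta)=\min\{4,\iota(f;\pi,\beta)/\tau\}.$$

The influence is small if a typical chord of $\pi$ can be stretched many times before $\beta f$ rises by $s$. For example, if $f$ is a 1-Lipschitz function of $x^T\theta$, then
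$$\iota(f;\pi,\beta)\le(\beta/s)\sqrt{2\,x^T\mathrm{Cov}(\pi)\,x}.\tag{2}$$

### 2.2 Path Filter

Algorithm 1 raises the inverse temperature in small steps. It down-weights influential records and stops when a noisy count of them becomes large.

**Algorithm 1: Path Filter**

1. Set $w^0=\mathbf 1$ and $T=N$. Draw $\nu\sim\mathrm{Lap}(8/\epsilon)$.
2. For $t=0,\dots,N-1$:
   - Draw $J$ independent pairs from $\mu_t=\pi_{b_tw^t}$. Let $\widehat z_i$ be the empirical version of $z(f_i;\mu_t,\beta_t)$, computing each truncated seminorm to accuracy $s\tau/2$ by bisection.
   - Compute $q_t=\min\big\{k,\ \min_{0\le j<k}\big(j+\#\{i:\widehat z_i>1+j/k\}\big)\big\}$.
   - Draw $\nu_t\sim\mathrm{Lap}(16/\epsilon)$. If $q_t+\nu_t\ge k/2+\nu$, set $T=t$ and leave the loop.
   - Set $w_i^{t+1}=\min\{1,\max\{0,3-\widehat z_i\}\}$.
3. Release $\widehat\beta=b_T$ and $K$ independent draws from $\mu_T=\pi_{b_Tw^T}$.

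## 3 THEORETICAL PROPERTIES

All proofs appear in Appendix B.

### 3.1 Differential Privacy and Adaptivity

Two laws $P,P'$ are $(\epsilon,\delta)$-indistinguishable if $P(B)\le e^\epsilon P'(B)+\delta$ for all events $B$, and likewise with $P,P'$ exchanged. A mechanism is $(\epsilon,\delta)$-DP if this holds for its outputs on all neighbors.

The analysis rests on the following lemma, in which $\eta=ne^{-5L}$. It assumes small influence under only one of the two measures, and it allows records to be removed.

**Lemma 1** (Reweighting). *Let $v,v'\ge0$ satisfy $\|v-v'\|_1\le a\beta$ with $as\le1/20$. Suppose $\iota(f_i;\pi_v,\beta)\le4\tau$ whenever $v_i\ne v_i'$. Then there is a set $A$ with $\pi_v(A^c)\le\eta$ and $\pi_{v'}(A^c)\le2\eta$ on which $\log(d\pi_{v'}/d\pi_v)$ has oscillation at most $2as$ and absolute value at most $2as+3\eta$. Moreover, every finite convex $f$ satisfies*
$$|z(f;\pi_v,\beta)-z(f;\pi_{v'},\beta)|\le20as+s .$$

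**Definition 2** (Stability horizon). Let $t^\circ$ be the first $t<N$ with $\max_i\iota(f_i;\pi_{b_t\mathbf 1},\beta_t)>\tau/2$, or $N$ if there is none. Put $\beta^\circ(D)=b_{t^\circ}$.

The horizon depends only on the ordinary tempered posteriors of $D$. It involves no hypothetical records.

**Theorem 1.** *For every prior as in Section 2.1 and all finite convex losses, the following hold.*

*(i) Algorithm 1 is $(\epsilon,\delta)$-DP.*

*(ii) It uses $O(NKL^5/\epsilon^2)$ draws from measures $\pi_v$, and $O(nL)$ loss evaluations per draw.*

*(iii) For every $D$, with probability at least $1-\delta$ over the loop, $\widehat\beta\ge\beta^\circ(D)$ and fewer than $k$ entries of $w^T$ differ from one. If $\beta^\circ(D)=\beta_{\max}$, then on this event the copies are exact draws from $\pi_{\beta_{\max}\mathbf 1}$.*

**Remark 1.** Part (i) also holds if each draw is within total variation $\delta_0/(2JN+K)$ of its target. The output law then changes by at most $\delta_0$. For the prior $\mathcal N(0,R^2I)$ and $\Lambda$-Lipschitz losses, the sampler of Lovász and Vempala (2006) produces such a draw in time polynomial in $n$, $p$, $L$ and $\log(2+R\Lambda\beta_{\max})$. The whole mechanism then takes polynomial time in the real-arithmetic model.

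For least squares, the influence condition cannot be weakened by more than logarithmic factors.

**Proposition 1.** *Let $\pi_0$ be Gaussian and $f_i(\theta)=(y_i-x_i^T\theta)^2/2$. Write $\pi_{\beta\mathbf 1}=\mathcal N(m,V)$, $h_i=\beta x_i^TVx_i$, $r_i=y_i-x_i^Tm$ and $S_i=\beta r_i^2h_i+h_i^2$. There are absolute constants $c,C,\epsilon_0>0$ with the following properties.*

*(i) If $KS_i\le c\epsilon^2/L^6$, then $\iota(f_i;\pi_{\beta\mathbf 1},\beta)\le\tau/2$.*

*(ii) If $\delta\le\epsilon\le\epsilon_0$ and $K$ posterior draws with and without record $i$ are $(\epsilon,\delta)$-indistinguishable, then $KS_i\le C\epsilon^2$.*

### 3.2 Statistical Properties

Let $(x_i,y_i)$ be i.i.d., and let $f_i(\theta)=\varphi(x_i^T\theta,y_i)$ with $\varphi$ convex and 1-Lipschitz in its first argument. Write $\Sigma=\mathbb E\,xx^T$ and $\|u\|_\Sigma^2=u^T\Sigma u$. Let $\theta_0$ minimize the population risk. The model need not be correctly specified.

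**Assumption 1.** *For all $u$, $\|u^Tx\|_{\psi_2}\le\kappa\|u\|_\Sigma$. For a public $R\ge1$, $R^{-2}I\preceq\Sigma\preceq R^2I$.*

**Assumption 2.** *$\|\theta_0\|_2\le R$, and for some $\lambda>0$, $\mathbb E[f_1(\theta)-f_1(\theta_0)]\ge\lambda\|\theta-\theta_0\|_\Sigma^2$ whenever $\|\theta-\theta_0\|_\Sigma\le1$.*

Assumption 2 does not require a smooth loss. Its growth condition holds, for example, in linear quantile regression when the conditional density of the response is bounded below near the target quantile.

We run Algorithm 1 with $\pi_0=\mathcal N(0,R^2I)$, $\beta_{\min}=1/(nR^2)$ and $\beta_{\max}=n$. Then $L=O(\log(nK/(\epsilon\delta))+\log\log(eR))$. Put
$$\Delta=\frac{L^{5/2}\,p\sqrt K}{n\epsilon}.$$

**Theorem 2.** *Under Assumptions 1 and 2, there are $c,C>0$ depending only on $(\kappa,\lambda)$ such that the following holds. If $\Delta\le c$, then with probability at least $1-2\delta$ over the data and the loop, the law $\mu_T$ of the copies satisfies*
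$$\mathbb E_{\theta\sim\mu_T}\|\theta-\theta_0\|_\Sigma^2\le C\Big(\frac{p+L}n+\Delta^2\Big).$$

For logistic regression, the copies also reproduce the center and shape in (1).

**Theorem 3.** *Let $\varphi(t,y)=\log(1+e^t)-yt$ with $y\in\{0,1\}$. Suppose Assumption 1 holds and $\|\theta_0\|_\Sigma\le B$. There are $c,C>0$ depending only on $(\kappa,B)$ such that the following holds. If $L^{3/2}\Delta\le c$, then with probability at least $1-2\delta$ over the data and the loop, the MLE $\widehat\theta$ exists and*
$$\widehat\beta\ge\frac{c\,n\epsilon^2}{KpL^5},\qquad\mathbb E_{\theta\sim\mu_T}\|\theta-\widehat\theta\|_\Sigma^2\le C\Delta^2,$$
$$(1-CL^{3/2}\Delta)(\widehat\beta F)^{-1}\preceq\mathrm{Cov}(\mu_T)\preceq(1+CL^{3/2}\Delta)(\widehat\beta F)^{-1},$$
*where $F=\sum_i\nabla^2f_i(\widehat\theta)$.*

**Remark 2.** For $K=1$, Theorem 2 gives the rate $p/n+p^2/(n\epsilon)^2$ up to logarithmic factors. Cai et al. (2020) identify this rate as minimax for private generalized linear models with well-conditioned designs. In Theorem 3, if $\delta\to0$ and $n\epsilon^2/(pL^5)\to\infty$, a single copy satisfies $n\|\widetilde\theta_1-\widehat\theta\|_\Sigma^2=o_P(p)$. The privacy error is then negligible on the $p/n$ scale of the MLE's own error.

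**Remark 3.** A logistic site can split its budget between a run with $K=1$ for location and a run with larger $K$ for shape. Both outputs fit in one message, and they supply the inputs of an inverse-variance assembler.

## 4 CONCLUSION

Noisy copies can be released privately for arbitrary finite convex losses, at a noise level governed by the observed records. Under the assumptions of Section 3.2, this gives polynomial-time private regression from a nearly linear number of records, with only doubly logarithmic dependence on conditioning.

There are limitations. The utility guarantee requires small influence along the whole path, and we have not established this for rapidly growing losses such as Poisson regression. The converse covers only least squares. The constants and logarithmic factors are not optimized, and we make no claim about practical running time.

# Supplementary Materials

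## A Standard Results

**Fact 1** (Lovász and Simonovits, 1993; Guédon, 1999). Let $\mu$ be a log-concave probability measure, $Q=-Q$ a closed convex set, $c\in\mathbb R^p$ and $t\ge1$. Then
$$\mu((c+tQ)^c)\le\mu((c+Q)^c)^{(t+1)/2}.$$
Consequently, for any seminorm, $\|\theta-c\|$ has exponential tails on the scale of its mean, and its first, second and fourth moments are comparable.

**Fact 2** (Dwork and Roth, 2014, Theorem 3.23, rescaled). Apply the stopping rule of Algorithm 1 to two fixed sequences that differ by at most 2 in each entry. The probabilities of stopping at a given index, or of never stopping, differ by a factor of at most $e^{\epsilon/2}$.

**Fact 3** (Dwork and Roth, 2014, Theorem 3.20). If two laws are $(x,0)$-indistinguishable, their $K$-fold products are $\big(x\sqrt{2K\log(1/\delta_0)}+Kx(e^x-1),\ \delta_0\big)$-indistinguishable.

**Fact 4.** Let $\mu\propto e^{-U}$ with $U$ finite and convex.

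- $\mathbb E_\mu U\le\min U+p$, by convexity and integration by parts.
- If $U-\theta^TH\theta/2$ is convex on a convex set $Q$ and $H\succ0$, then $\mathrm{Cov}(\mu(\cdot\mid Q))\preceq H^{-1}$ (Brascamp and Lieb, 1976).
- If $U$ is twice differentiable with bounded Hessian, then $\mathrm{Cov}(\mu)\succeq(\mathbb E_\mu\nabla^2U)^{-1}$, by the Cramér–Rao inequality.

Our parameter choices give $L\ge7$, $s\ge\epsilon/(7000L\sqrt K)$ and $\eta\le(\epsilon\delta_0/K)e^{-4L}$. Hence
$$\eta\le s\tau/32\qquad\text{and}\qquad\eta\le\delta_0/(11K).\tag{3}$$

## B Proofs

### B.1 Differential Privacy

**Proof of Lemma 1.** Write $\pi=\pi_v$, $\pi'=\pi_{v'}$ and $I=\{i:v_i\ne v_i'\}$. Let $m$ be the mean of $\pi$.

*Step 1: a typical set.* Fix $i\in I$. By Fubini's theorem there is a point $c_i$ such that the seminorm $\|\cdot\|_i=\|\cdot\|_{f_i,c_i,\beta}$ satisfies $\mathbb E_\pi\min\{1,\|\theta-c_i\|_i\}\le4\tau$. Markov's inequality and Fact 1 give
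$$\pi(\|\theta-c_i\|_i>12\tau t)\le3^{-(t+1)/2},\qquad t\ge1.$$
Integrating this bound and using Jensen's inequality, $\|m-c_i\|_i\le20\tau\le1/12$. Taking $t=1/(144\tau)$ gives
$$\pi(\|\theta-m\|_i>1/6)\le\pi(\|\theta-c_i\|_i>1/12)\le e^{-5L}.$$

Let $Q=\{u:\|u\|_i\le1/6\text{ for all }i\in I\}$, $A_0=m+Q$ and $A=m+3Q$. Then $\pi(A_0^c)\le\eta$. For $\theta\in A$ we have $\|\theta-c_i\|_i\le1$. Thus $\beta[f_i-f_i(c_i)]\le s$ at both $\theta$ and $2c_i-\theta$, and convexity gives $\beta|f_i(\theta)-f_i(c_i)|\le s$. Therefore $\log(d\pi'/d\pi)$ has oscillation at most $2as$ on $A$.

*Step 2: the set is also typical for $\pi'$.* Put $q=\pi'(A_0^c)$. Since the measures are equivalent, $q<1$. Fact 1, applied to $\pi'$ with $t=3$, gives $\pi'(A\setminus A_0)\ge q-q^2$. By Step 1,
$$q\le\frac{\pi'(A\setminus A_0)}{\pi'(A_0)}\le e^{2as}\frac\eta{1-\eta}\le2\eta .$$
The average of $d\pi'/d\pi$ over $A$ under $\pi$ is $\pi'(A)/\pi(A)\in[1-2\eta,(1-\eta)^{-1}]$. Hence $|\log(d\pi'/d\pi)|\le x:=2as+3\eta\le0.101$ on $A$.

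*Step 3: influences.* Each influence is the expectation of a $[0,1]$-valued function of two independent draws. So $\iota(f;\pi',\beta)\le e^{2x}\iota(f;\pi,\beta)+4\eta$, and likewise with the measures exchanged. The truncated values $z$ thus differ by at most $4(e^{2x}-1)+4\eta/\tau$. By (3), this is at most $20as+s$. □

The weights and scores do not depend on the Laplace variables. For the analysis, we therefore define them for all $t$, as if the loop never stopped. Call a run *accurate* if $|\widehat z_i-z(f_i;\mu_t,\beta_t)|\le s$ for all $i$ and all $t<N$. By Hoeffding's inequality, applied conditionally at each step, a run is accurate with probability at least $1-2nNe^{-2L}\ge1-\delta_0$.

**Lemma 2.** *Consider accurate runs on datasets that agree outside record $i^*$, using primes for the second run. Let $t\le N$, and suppose $q_u,q_u'<k$ for all $u<t$. Then:*

*(a) In each run, fewer than $k$ entries of $w^t$ are below one, and $z(f_i;\mu_t,\beta_t)<4$ whenever $b_tw_i^t>0$.*

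*(b) $\sum_{i\ne i^*}|w_i^t-w_i'^t|\le2$.*

*(c) If $t<N$, then $|q_t-q_t'|\le2$.*

*(d) $\mu_t^{\otimes K}$ and $\mu_t'^{\otimes K}$ are $(\epsilon/2,2\delta_0)$-indistinguishable.*

**Proof.** (a) The claim is trivial at $t=0$. Suppose it holds at $t$ and $q_t<k$. Fewer than $k$ indices have $\widehat z_i>2$, so fewer than $k$ entries of $w^{t+1}$ are below one. Consequently,
$$\|b_{t+1}w^{t+1}-b_tw^t\|_1\le n(b_{t+1}-b_t)+2kb_t\le(2k+1)\beta_t .$$
A coordinate can change only if $b_tw_i^t>0$ or $\widehat z_i<3$. In both cases $z(f_i;\mu_t,\beta_t)<4$, so Lemma 1 applies with $a=2k+1$. If $w_i^{t+1}>0$, it gives
$$z(f_i;\mu_{t+1},\beta_t)\le3+(40k+22)s\le3.5 .$$
By convexity, multiplying $\beta$ by $\gamma\ge1$ multiplies the seminorm by at most $\gamma$. Since $\beta_{t+1}\le1.1\beta_t$, we obtain $z(f_i;\mu_{t+1},\beta_{t+1})<4$.

(b), (c) Claim (b) holds at $t=0$. Suppose it holds at $t$. Define $\bar w_i=\min\{w_i^t,w_i'^t\}$ for $i\ne i^*$ and $\bar w_{i^*}=0$. The measure $\bar\mu=\pi_{b_t\bar w}$ is the same for both datasets.

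By (a), Lemma 1 applies from $\mu_t$ to $\bar\mu$ and from $\mu_t'$ to $\bar\mu$, with parameters satisfying $a+a'\le4$. By accuracy, for $i\ne i^*$,
$$|\widehat z_i-\widehat z_i'|\le80s+2s+2s=84s\le1/k .$$
Hence
$$\#\{i:\widehat z_i'>1+(j+1)/k\}\le\#\{i:\widehat z_i>1+j/k\}+1 .$$
If the minimum defining $q_t$ is attained at some $j\le k-2$, this gives $q_t'\le q_t+2$. Otherwise $q_t\ge k-1$ and $q_t'\le k$. Symmetry proves (c).

If both scores are below $k$, at most $2k$ indices have a new weight below one in either run. Each $i\ne i^*$ contributes at most $84s$ to the difference of the new weights. The sum is at most $168ks\le2$, which proves (b) at $t+1$.

(d) Let $A,A'$ be the sets from the two applications of Lemma 1, and put $G=A\cap A'$. Then
$$\mu_t(G^c)\le\eta+e^{0.101}\bar\mu(A'^c)\le4\eta,$$
and likewise for $\mu_t'$. On $G$, the function $\log(d\mu_t/d\mu_t')$ has oscillation at most $8s$. So the two laws conditioned on $G$ are $(8s,0)$-indistinguishable.

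By Fact 3 and $s\le\epsilon/(50\sqrt{KL})$, their $K$-fold products are $(\epsilon/2,\delta_0)$-indistinguishable. Removing the conditioning adds at most $(1+e^{1/2})4K\eta\le\delta_0$, by (3). □

**Proof of Theorem 1.** Let $\mathcal E$ be the event that all Laplace variables have absolute value below $k/4-1$. Its complement has probability at most $(N+1)e^{-L}\le\delta_0$. On $\mathcal E$, a score of at least $k-2$ stops the loop and a score of zero does not.

(i) Fix accurate runs on two neighbors. Let $t^*$ be the first $t<N$ with $\max\{q_t,q_t'\}=k$, or $N$ if there is none. Lemma 2 applies to every $t\le t^*$. By part (c), $T\le t^*$ on $\mathcal E$.

The event $\{T=t\}$ depends only on scores up to time $t$. Hence Fact 2 gives $\Pr(T=t)\le e^{\epsilon/2}\Pr(T'=t)$ for $t\le t^*$. For an output event $B$, let $B_t$ be its section at $\widehat\beta=b_t$. Part (d) gives
$$\Pr(B)\le\delta_0+\sum_{t\le t^*}\Pr(T=t)\big[e^{\epsilon/2}\mu_t'^{\otimes K}(B_t)+2\delta_0\big]\le e^\epsilon\Pr{}'(B)+3\delta_0 .$$

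Now average over independent accurate runs on the two datasets. Conditioning on accuracy changes each output law by at most $\delta_0$ in total variation, which adds $(1+e)\delta_0$. An approximate sampler as in Remark 1 adds another $(1+e)\delta_0$. The total is below $12\delta_0=\delta$.

(ii) There are at most $2JN+K$ draws, and $J=O(KL^5/\epsilon^2)$. Each bisection takes $O(\log(1/(s\tau)))=O(L)$ evaluations.

(iii) Suppose the run is accurate and $\mathcal E$ occurs. If $t<t^\circ$ and $w^t=\mathbf 1$, then every $\widehat z_i\le1/2+s\le1$. Thus $q_t=0$, the loop continues, and $w^{t+1}=\mathbf 1$. By induction, $T\ge t^\circ$ and $w^{t^\circ}=\mathbf 1$. All scores before time $T$ are below $k$, so Lemma 2(a) gives the claim about $w^T$. □

### B.2 Least Squares

**Proof of Proposition 1.** (i) For a center $c$ with residual $r(c)=y_i-x_i^Tc$, expanding the square gives
$$\|u\|_{f_i,c,\beta}\le\Big(\frac{2\beta|r(c)|}s+\sqrt{\frac\beta s}\Big)|x_i^Tu| .$$
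We have $\mathbb E\,r(\theta')^2=r_i^2+h_i/\beta$ and $\mathbb E(x_i^T(\theta-\theta'))^2=2h_i/\beta$. By Cauchy–Schwarz,
$$\iota(f_i;\pi_{\beta\mathbf 1},\beta)\le2\sqrt{2S_i}/s+\sqrt{2h_i/s}.$$
Since $h_i\le\sqrt{S_i}\le7000\sqrt c\,s/L^2$, this is at most $\tau/2$ for small $c$.

(ii) We may assume $h_i>0$. Deleting record $i$ multiplies the posterior variance of $x_i^T\theta$ by $(1-h_i)^{-1}$. It shifts the posterior mean by $\sqrt{\beta r_i^2h_i}/(1-h_i)$ original standard deviations.

The total variation distance between the $K$-fold products is therefore at least $c'\min\{1,\sqrt{KS_i}\}$ for an absolute $c'>0$. This follows from the Gaussian bounds of Devroye et al. (2018), applied to the sample mean and to the $K-1$ orthogonal contrasts. Indistinguishability bounds the same distance by $e^\epsilon-1+\delta\le3\epsilon$. Take $\epsilon_0<c'/3$. □

### B.3 Statistical Properties

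The mechanism commutes with linear changes of coordinates when the prior is transformed as well. We therefore work in coordinates where $\Sigma=I$, and write $|\cdot|$ for the Euclidean norm. The prior potential is $U_0(\theta)=\theta^TP\theta/2$, with $R^{-4}I\preceq P\preceq I$. Constants $c,C$ may change from line to line and depend only on the parameters stated in the theorems.

Call $w\in[0,1]^n$ *admissible* if at most $k$ entries are below one. Put $\mathcal L_w=\sum_iw_if_i$ and $\xi(b)=p/(bn)$.

We use $O(nN)$ events concerning the data. By enlarging constants, each fails with a sufficiently small multiple of probability $e^{-L}$, so all hold together with probability at least $1-\delta$. The first is
$$\Big\|\sum_{i\in S}x_ix_i^T\Big\|\le C(p+|S|L)\ \text{ for all }S,\qquad\Big\|\sum_{i=1}^nx_ix_i^T\Big\|\le Cn.\tag{4}$$
This follows from Bernstein's inequality, a net of the unit sphere, and a union bound over $S$. In particular $\max_i|x_i|\le C\sqrt{p+L}$, so
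$$\mathcal L_w-\mathcal L_{\mathbf 1}\text{ is }Cn\Delta\text{-Lipschitz for every admissible }w.\tag{5}$$

Next, let $V_{it}$ be the covariance of $\pi_{b_t(\mathbf 1-e_i)}$, which is independent of $x_i$. Diagonalizing $V_{it}$ shows that, given the other records, $x_i^TV_{it}x_i$ has sub-exponential norm at most $C\operatorname{tr}V_{it}$. So we may also assume
$$x_i^TV_{it}x_i\le CL\operatorname{tr}V_{it}\qquad\text{for all }i,t.\tag{6}$$

**Lemma 3.** *Suppose (6) holds and $\Delta\le c$. Suppose that for some $\varrho\ge0$, all admissible $w$ and all $b>0$,*
$$\operatorname{tr}\mathrm{Cov}(\pi_{bw})\le C(\xi(b)+\xi(b)^2+\varrho^2).$$
*Then $\xi(\beta^\circ(D))\le C\Delta(\Delta+\varrho)$.*

**Proof.** Let $\iota_{it}=\iota(f_i;\pi_{b_t(\mathbf 1-e_i)},\beta_t)$. Note that $s\tau\ge c\sqrt L\,p/(n\Delta)$.

If $b_t<\beta_{\min}$, Fact 4 gives $\operatorname{tr}V_{it}\le pR^4$. Then (2) and (6) give $\iota_{it}/\tau\le C\Delta$. If $b_t\ge\beta_{\min}$, the same two inequalities give
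$$\iota_{it}/\tau\le C\Delta\big(\xi(b_t)^{-1/2}+1+\varrho/\xi(b_t)\big).$$
Thus $\iota_{it}\le\tau/4$ whenever $b_t<\beta_{\min}$ or $\xi(b_t)\ge C\Delta(\Delta+\varrho)$.

For such $t$, restore record $i$ using Lemma 1 with $a=1$. This gives $z(f_i;\pi_{b_t\mathbf 1},\beta_t)\le1/4+21s\le1/2$, so the defining condition of $t^\circ$ fails at $t$. It follows that either $\xi(\beta^\circ)<C\Delta(\Delta+\varrho)$ or $\beta^\circ=n$. In the latter case $\xi(\beta^\circ)=p/n^2\le\Delta^2$. □

We will also use the following consequence of Fact 1. If $r$ is the distance from a fixed point under a log-concave law and $\mathbb E\min\{r^2,r\}\le Y$, then $\mathbb Er\le\sqrt Y+Y$. Therefore
$$\mathbb Er^2\le C(Y+Y^2).\tag{7}$$

**Proof of Theorem 2.** Put $\varrho=\sqrt{(p+L)/n}+\Delta$, which is small when $\Delta$ is small.

The centered process $\mathcal L_{\mathbf 1}(\theta)-\mathcal L_{\mathbf 1}(\theta_0)$ has sub-Gaussian increments of size $C\sqrt n\,|\theta-\theta'|$. Apply Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) on balls of dyadic radii between $1/n$ and $1$. On the resulting event, the centered process is at most $Cn\varrho(r+\varrho)$ in absolute value whenever $r=|\theta-\theta_0|\le1$.

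By Assumption 2 and (5), every admissible $w$ then satisfies
$$\mathcal L_w(\theta)-\mathcal L_w(\theta_0)\ge\tfrac12\lambda nr^2-Cn\varrho^2,\qquad r\le1.$$
At $r=1$ the right side is at least $\lambda n/4$. Convexity therefore gives, for all $\theta$,
$$\mathcal L_w(\theta)-\mathcal L_w(\theta_0)\ge\tfrac14\lambda n\min\{r^2,r\}-Cn\varrho^2 .$$

Apply Fact 4 to $U=b\mathcal L_w+U_0$. Since $U_0\ge0$ and $U_0(\theta_0)\le1/2$,
$$b\,\mathbb E_{\pi_{bw}}[\mathcal L_w(\theta)-\mathcal L_w(\theta_0)]\le p+1/2 .$$
Combining the last two displays with (7),
$$\mathbb E_{\pi_{bw}}|\theta-\theta_0|^2\le C(\xi(b)+\xi(b)^2+\varrho^2).\tag{8}$$
Lemma 3 and Theorem 1(iii) now show that $w^T$ is admissible and $\xi(\widehat\beta)\le C\varrho^2$. Substituting these into (8) finishes the proof. □

**Proof of Theorem 3.** *Step 1: curvature.* Fix a radius $\rho$. By the Paley–Zygmund inequality, $\Pr(|u^Tx|\ge1/2)\ge c_0(\kappa)>0$ for all unit vectors $u$. Choose $M$ such that $\Pr(|\theta^Tx|>M)\le c_0/2$ for all $|\theta|\le\rho$.

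The sets $\{x:|u^Tx|\ge1/2,\ |\theta^Tx|\le M\}$ form a class of VC dimension $O(p)$. With probability at least $1-e^{-cn}$, each of them contains at least $c_0n/4$ records. Since $k\le c_0n/8$,
$$\nabla^2\mathcal L_w(\theta)\succeq c_\rho nI\qquad\text{for }|\theta|\le\rho\text{ and admissible }w.\tag{9}$$
We use (9) for $\rho=B+1$ and for one larger constant radius chosen below.

The vectors $\nabla f_i(\theta_0)$ are centered and sub-Gaussian, so we may assume $|\nabla\mathcal L_{\mathbf 1}(\theta_0)|\le C\sqrt{n(p+L)}$. Together with (5) and (9), this shows that $\widehat\theta$ exists and $|\widehat\theta-\theta_0|\le1$. It also shows that $\mathcal L_w(\theta)\ge cn|\theta-\theta_0|$ whenever $|\theta-\theta_0|\ge1$, since $\mathcal L_w(\theta_0)\ge0$.

*Step 2: location.* Let $\theta_{b,w}$ minimize $U=b\mathcal L_w+U_0$. Comparison with $\theta=0$ gives $\mathcal L_w(\theta_{b,w})\le n\log2$. By Step 1, $|\theta_{b,w}|\le C$, uniformly in $b>0$ and admissible $w$. Choose the larger radius in (9) so that the ball contains $\widehat\theta$ and the unit balls around all these modes.

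With $r=|\theta-\theta_{b,w}|$, we then have $U(\theta)-\min U\ge cbn\min\{r^2,r\}$. Fact 4 and (7) give
$$\mathbb E_{\pi_{bw}}r^2\le C(\xi(b)+\xi(b)^2).\tag{10}$$
Lemma 3 with $\varrho=0$ and Theorem 1(iii) yield $\xi:=\xi(\widehat\beta)\le C\Delta^2$. This is the stated bound on $\widehat\beta$.

From now on take $b=\widehat\beta$ and $w=w^T$. By (5), (9) and $\nabla\mathcal L_{\mathbf 1}(\widehat\theta)=0$,
$$|\theta_{b,w}-\widehat\theta|\le\frac{C|\nabla U(\widehat\theta)|}{bn}\le C\Big(\Delta+\frac1{bn}\Big)\le C\Delta .$$
Together with (10), this proves the error bound.

*Step 3: shape.* Put $\zeta=L^{3/2}\Delta$. Let $Q$ be the ball of radius $CL\sqrt\xi$ about $\theta_{b,w}$. By (10) and Fact 1, the constant can be chosen so that $\mu_T(Q^c)\le e^{-8L}$.

For $\theta\in Q$ we have $|\theta-\widehat\theta|\le CL\Delta$. Applying (4) with $|S|=p$ shows that all but $p$ indices satisfy
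$$|x_i^T(\theta-\widehat\theta)|\le C\sqrt L\,|\theta-\widehat\theta|\le C\zeta .$$
The second derivative of $\varphi$ is bounded by one and is 1-Lipschitz. Separating these $p$ indices and the down-weighted records, (4) gives
$$\|\nabla^2\mathcal L_w(\theta)-F\|\le C(p+k)L+C\zeta n\le C\zeta n .$$
Since $cnI\preceq F\preceq CnI$, $P\preceq I$ and $1/(bn)\le C\zeta$, it follows that on $Q$,
$$(1-C\zeta)\,bF\preceq\nabla^2U\preceq(1+C\zeta)\,bF .$$

By Fact 4, $\mathrm{Cov}(\mu_T(\cdot\mid Q))\preceq(1+C\zeta)(bF)^{-1}$. Let $m_Q$ be the conditional mean. In any unit direction, the variance under $\mu_T$ exceeds the conditional variance by at most
$$\mathbb E\big[|\theta-m_Q|^2\mathbf 1_{Q^c}\big]\le CL^2\xi e^{-4L}\le\frac{C\zeta}{bn}.$$
Here we used Cauchy–Schwarz, Fact 1, $p\le n\le e^L$ and $\zeta\ge1/n$. This proves the upper covariance bound.

Finally, $\nabla^2U\preceq CbnI$ everywhere. Thus $\mathbb E_{\mu_T}\nabla^2U\preceq(1+C\zeta)\,bF$, and the last part of Fact 4 gives the lower covariance bound. □
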